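# The limits of consistency of the MLE under Gamma mixture models with a structural parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a finite Gamma mixture is unbounded, but the maximum likelihood estimator (MLE) is known to be consistent if the subpopulations share their shape or their scale. We determine what else they may share, in correctly specified models of fixed order $m\ge2$. For an arbitrary structural parameter, we give an integrability condition that is sufficient for strong consistency, and necessary when the true order equals $m$. The structural shape turns out to be a boundary case. Suppose that a subpopulation with mean $\mu$ has variance $\phi\mu^p$, with a common unknown $\phi$. Then the MLE is strongly consistent for every $p\le2$, while for every $p>2$ the likelihood is unbounded for every sample. The structural shape is $p=2$ and the structural scale is $p=1$. For $p\le2$ we find the exact size at which a sample without ties has a bounded likelihood. For $p>2$ we find the critical lower bound on $\phi$ that restores consistency. We also treat general continuous variance functions, and we show that a common standard deviation gives a consistent MLE whereas a common interquartile range gives an unbounded likelihood.

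## 1. Introduction

Positive measurements from a population with several subgroups are often described by a finite Gamma mixture,
$$
f(x;G)=\sum_{j=1}^m\alpha_j\frac{x^{r_j-1}e^{-x/\theta_j}}{\theta_j^{r_j}\Gamma(r_j)},\qquad x>0 .
$$
The $j$th subpopulation, or component, has shape $r_j$, scale $\theta_j$, mean $\mu_j=r_j\theta_j$ and variance $\sigma_j^2=\mu_j^2/r_j$. The mixing distribution $G$ gives it weight $\alpha_j$. When $m\ge2$, one component can collapse onto an observation while another accounts for the rest of the sample. The likelihood then diverges, and the consistency theory of Wald (1949) and Kiefer and Wolfowitz (1956) does not apply.

Three kinds of remedy have been studied. Hathaway (1985) and Tanaka and Takemura (2006) restricted the component scales in normal and location-scale mixtures. Chen et al. (2008) and Chen et al. (2016) penalized the likelihood of normal and Gamma mixtures. The third remedy needs no tuning constant: one parameter is made *structural*, that is, common to all components. Chen (2017) and Liu et al. (2019) established consistency with a structural scale in normal and location-scale mixtures. For Gamma mixtures, He and Chen (2022a) proved strong consistency with a structural shape, and He and Chen (2022b) proved it with a structural scale. These two papers are the closest to the present one.

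Their results might suggest that any common measure of dispersion will do, because one component should be unable to collapse unless all of them do. The question also arises in practice. The package *mixdist* (Macdonald and Du), for example, fits Gamma mixtures to grouped data with either a common coefficient of variation or a common standard deviation.

We show that the suggestion is false, and we find the correct condition. To any structural parameter we attach an explicit function $Z$ of one observation. When the true order is $m$, the MLE is strongly consistent if and only if $\mathbb E Z<\infty$, and weakly consistent if and only if $t\,\mathbb P(Z>t)\to0$. Both conditions remain sufficient when the true order is smaller. Necessary and sufficient conditions for consistency in abstract models go back to Perlman (1972), but we know of no earlier characterization of the structural parameters that work in a Gamma mixture.

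The main application is the family
$$
\sigma_j^2=\phi\,\mu_j^{\,p},\qquad j=1,\dots,m, \tag{1}
$$
with $\phi>0$ unknown. Consistency extends from the known cases $p=1,2$ to all $p\le2$, and to no $p>2$. Thus the theorem of He and Chen (2022a) fails if the coefficient of variation, which it holds constant, increases as any positive power of the mean. For $p>2$, a restriction $\phi\ge\phi_n$ restores consistency, and the critical value is
$$
\log\frac1{\phi_n}=\frac{2n}{m-1}\Big\{\log n+\log\log n+\log\frac{2e}{(m-1)(p-2)}-H\Big\},
$$
where $H$ is the differential entropy of $\log X$.

Section 2 collects notation and inequalities. In Section 3 we bound the likelihood of an unrestricted Gamma mixture, and in Section 4 we prove the general criterion. Section 5 applies it to (1), to general variance functions and to measures of spread. Section 6 derives the critical lower bound on $\phi$, and Section 7 is a discussion.

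## 2. Properties of the Gamma mixture and its samples

### 2.1. Preparation

As in He and Chen (2022a), we work with $Y=\log X$. This changes the log likelihood by a term free of the parameters. We index a component by $\xi=(r,\nu)\in\Omega=(0,\infty)\times\mathbb R$, where $\nu=\log\mu$. Its density is
$$
g(y;\xi)=k(r)\exp\{-r\psi(y-\nu)\},\qquad \psi(t)=e^t-1-t,\qquad k(r)=\frac{r^re^{-r}}{\Gamma(r)} .
$$
We have $k(r)/r\to1$ as $r\to0$. Stirling's formula and the inequality $\Gamma(r+1)\ge r^re^{-r}$ give a constant $k_0\in(0,1)$ such that
$$
k_0\min(r,\sqrt r)\le k(r)\le\min(r,\sqrt r). \tag{2}
$$
Also, $t^2/3\le\psi(t)\le t^2$ for $|t|\le1$.

Fix $m\ge2$. Let $\mathbb G_m$ be the set of distributions $G=\sum_{j=1}^m\alpha_j\{\xi_j\}$ on $\Omega$. The $\xi_j$ are the support points of $G$, listed with repetitions if there are fewer than $m$. Put
$$
g(y;G)=\sum_{j=1}^m\alpha_jg(y;\xi_j),\qquad \ell_n(G)=\sum_{i=1}^n\log g(y_i;G).
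$$
By Teicher (1963), finite Gamma mixtures are identifiable: the function $g(\cdot\,;G)$ determines $G$.

A *structure* $\mathcal S$ is any collection of subsets of $\Omega$, called *classes*. The model $\mathbb G_m(\mathcal S)$ consists of those $G\in\mathbb G_m$ whose support lies in a single class. For a structural parameter $T(\xi)$, the classes are the level sets of $T$. We impose no regularity on the classes, and they may overlap.

Except in statements about an arbitrary sample, $y_1,y_2,\dots$ are independent with density $g^*=g(\cdot\,;G^*)$, where $G^*\in\mathbb G_m(\mathcal S)$ has $m^*\le m$ distinct support points. We write $M=\sup g^*$ and $\Lambda=\mathbb E\log g^*(Y)=-H$.

The supremum of $\ell_n$ over such a general model need not be attained. We therefore call a measurable estimator $\hat G_n\in\mathbb G_m(\mathcal S)$ an *MLE* if
$$
\ell_n(\hat G_n)\ge\sup\{\ell_n(G):G\in\mathbb G_m(\mathcal S)\}-1
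$$
whenever the supremum is finite. This includes exact maximizers. Let $d$ be the Prokhorov distance, and set $d(\hat G_n,G^*)=1$ when the supremum is infinite. Strong and weak consistency mean that $d(\hat G_n,G^*)\to0$ almost surely and in probability, respectively. They imply the same kind of consistency for any continuous structural parameter.

### 2.2. Inequalities

Define
$$
D(\nu)=e^{-\nu}+\nu,\qquad W(\xi)=rD(\nu)+\log^+(1/r).
$$
Since $e^u\ge2u$, we have $D(\nu)\ge\max(1,|\nu|,e^{-\nu}/2)$. Using also $\log D=\log(rD)+\log(1/r)$, we obtain
$$
W(\xi)\ge\max\{1,\ r,\ \log(1/r),\ \log D(\nu),\ 1/(2\theta)\}. \tag{3}
$$
In particular, the sets $\{W\le w\}$ are compact in $\Omega$. The next lemma shows that $W(\xi)$ is the order of the loss in log likelihood when $\xi$ has to account for a typical observation. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

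**Lemma 2.1.** *For all $y\in\mathbb R$ and $\xi\in\Omega$, the following hold.*

*(a) $g(y;\xi)\le\min(r,\sqrt r,|y-\nu|^{-1})$. In particular, $g(y;\xi)>1$ implies $r>1$ and $|y-\nu|<1$.*

*(b) $\log g(y;\xi)\ge-A(y)W(\xi)$, where $A(y)=2e^y+|y|+1+\log(1/k_0)$.*

*(c) Given $B,\delta>0$, there are $b,C>0$ such that, whenever $|y|\le B$ and $|y-\nu|\ge\delta$,*
$$
\log g(y;\xi)\le\log r-2brD(\nu)\le C-bW(\xi).
$$

*Proof.* The density is unimodal with mode $\nu$, so its integral between $y$ and $\nu$ is at least $g(y;\xi)|y-\nu|$. Together with (2), this gives (a).

For (b), combine $\log k(r)\ge\log k_0-\log^+(1/r)$ with
$$
\psi(y-\nu)\le e^ye^{-\nu}+|y|+|\nu|\le(2e^y+|y|+1)D(\nu).
$$

On the set in (c), the ratio $\psi(y-\nu)/D(\nu)$ is continuous and positive. Uniformly in $|y|\le B$, it tends to $1$ as $\nu\to\infty$ and to $e^y$ as $\nu\to-\infty$. It is therefore at least $2b$ for some $b\in(0,1]$, which gives the first inequality. The second follows because $D\ge1$ and $\log^+r-br$ is bounded above. ∎

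### 2.3. Observations near a component

For $\nu\in\mathbb R$, let $i(\nu)$ be the index of an observation nearest to $\nu$ among $y_1,\dots,y_n$. Counting the observations near a component is a device of Chen et al. (2008) and He and Chen (2022a). We use a version that sets the nearest observation aside.

**Lemma 2.2.** *There is an event $\mathcal E$ of probability one on which the following hold.*

*(a) The empirical distribution converges weakly to the law of $Y$, and $n^{-1}\sum_iA(y_i)\to\mathbb EA(Y)$ and $n^{-1}\ell_n(G^*)\to\Lambda$. Both limits are finite.*

*(b) For all large $n$, we have $\max_i|y_i|\le C\log n$ and $\min_{i\ne l}|y_i-y_l|\ge n^{-4}$, and every interval $J$ contains at most $n(M|J|+n^{-1/3})$ observations.*

*(c) For all large $n$, simultaneously for $\nu\in\mathbb R$ and $\tau\ge0$,*
$$
\sum_{i\ne i(\nu)}\big(\log|y_i-\nu|^{-1}-\tau\big)^+\le n(2Me^{-\tau}+n^{-1/4}).
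$$

*Proof.* The variable $Y$ has exponentially decaying tails and $\mathbb Ee^Y<\infty$. Hence $\mathbb EA(Y)<\infty$, and $\Lambda$ is finite by Lemma 2.1(a,b). Part (a) follows from the strong law of large numbers.

Part (b) follows from the Borel–Cantelli lemma. The first assertion fails with probability $O(n^{-2})$ if $C$ is large, and the second with probability at most $Mn^{-2}$. The third fails with probability at most $2\exp(-n^{1/3}/2)$, by the inequality $\mathbb P(\sup|F_n-F|>\epsilon)\le2e^{-2n\epsilon^2}$ for the empirical distribution function (Massart, 1990).

If $i\ne i(\nu)$, then $|y_i-\nu|\ge n^{-4}/2$. The sum in (c) is thus zero if $\tau\ge\log(2n^4)$. Otherwise it equals
$$
\int_\tau^{\log(2n^4)}\#\{i\ne i(\nu):|y_i-\nu|<e^{-t}\}\,dt\le n\{2Me^{-\tau}+n^{-1/3}\log(2n^4)\}.
$$
This proves (c). ∎

## 3. Range of the MLE

Chen and Chen (2003) and He and Chen (2022a) first confine the structural parameter to a compact set and then compactify the rest of the model. A general structure has no such parameter to confine, so we confine one component instead. For $G\in\mathbb G_m$, let
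$$
w(G)=\min_jW(\xi_j),\qquad \Pi_n(G)=\max_{i\le n}\max_j\log^+g(y_i;\xi_j).
$$
The two lemmas of this section concern unrestricted Gamma mixtures.

**Lemma 3.1.** *There are constants $b_1,C_1>0$ such that, on $\mathcal E$, for all large $n$ and all $G\in\mathbb G_m$,*
$$
\ell_n(G)\le m\Pi_n(G)+n\{C_1-b_1w(G)\}.
$$

*Proof.* Label the components so that $W(\xi_m)=w(G)=w$, and let $I=\{i(\nu_j):j<m\}$. The observations indexed by $I$ contribute at most $m\Pi_n(G)$.

We have $g(y;G)\le\max_jg(y;\xi_j)$ and $g(y;\xi_m)\le r_m\le w$. By Lemma 2.1(a) and Lemma 2.2(c) with $\tau=0$,
$$
\sum_{i\notin I}\log^+g(y_i;G)\le n\log w+nm(2M+1).
$$

Choose $B$ with $\mathbb P(|Y|>B)<1/8$, and let $\delta=1/(16mM)$. By Lemma 2.2(a,b), for large $n$ and every $G$, at least $n/2$ indices outside $I$ satisfy $|y_i|\le B$ and $\min_j|y_i-\nu_j|\ge\delta$. For each of them, Lemma 2.1(c) gives $\log g(y_i;G)\le C-bw$. Therefore
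$$
\ell_n(G)\le m\Pi_n(G)+n\{\log w+m(2M+1)+C-bw/2\}.
$$
As $\log w-bw/4$ is bounded above, we may take $b_1=b/4$. ∎

**Lemma 3.2.** *Fix a sample sequence in $\mathcal E$. Suppose that $G_n\in\mathbb G_m$ satisfy*
$$
\Pi_n(G_n)=o(n),\qquad \ell_n(G_n)\ge\ell_n(G^*)-1
$$
*along an infinite set of integers $n$. Then $G_n\to G^*$ weakly and $n^{-1}\ell_n(G_n)\to\Lambda$ along that set.*

*Proof.* It suffices to obtain both conclusions along a further subsequence of any given subsequence. Choose it so that the weights $\alpha_{jn}$ converge to limits $\alpha_j$, the components $\xi_{jn}$ converge to points $\xi_j\in\Omega$ for $j$ in some set $J$, and $W(\xi_{jn})\to\infty$ for $j\notin J$. Let $g_0=\sum_{j\in J}\alpha_jg(\cdot\,;\xi_j)$. This function is bounded and continuous, and its integral is at most one.

Fix $\epsilon,B,\delta>0$ and $\tau\ge\sup|\log(g_0+\epsilon)|$. Let $I_n=\{i(\nu_{jn}):j\le m\}$. Call an index $i\notin I_n$ *ordinary* if $|y_i|\le B$ and $\min_j|y_i-\nu_{jn}|\ge\delta$. The proportion of indices that are not ordinary is at most $\beta+o(1)$, where $\beta=\mathbb P(|Y|>B)+2mM\delta$.

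The densities of the components in $J$ converge uniformly on $[-B,B]$. By Lemma 2.1(c), the other component densities tend to zero uniformly over the ordinary observations. So for large $n$, every ordinary index satisfies $g(y_i;G_n)\le g_0(y_i)+\epsilon$. For the remaining indices outside $I_n$, Lemma 2.1(a) gives
$$
\log g(y_i;G_n)\le\tau+\sum_{j=1}^m\big(\log|y_i-\nu_{jn}|^{-1}-\tau\big)^+ .
$$
The indices in $I_n$ contribute at most $m\Pi_n(G_n)=o(n)$. By Lemma 2.2,
$$
\limsup n^{-1}\ell_n(G_n)\le\mathbb E\log\{g_0(Y)+\epsilon\}+2\tau\beta+2mMe^{-\tau}.
$$
Let $\beta\to0$, then $\tau\to\infty$, and then $\epsilon\to0$. By monotone convergence,
$$
\Lambda\le\liminf n^{-1}\ell_n(G_n)\le\limsup n^{-1}\ell_n(G_n)\le\mathbb E\log g_0(Y).
$$

The ratio $R=g_0(Y)/g^*(Y)$ thus satisfies $\mathbb E\log R\ge0\ge\mathbb E(R-1)$. Since $\log u<u-1$ for $u\ne1$, it follows that $g_0=g^*$. Hence $n^{-1}\ell_n(G_n)\to\Lambda$ and $\sum_{j\in J}\alpha_j=1$. The weak limit of $G_n$ is then $\sum_{j\in J}\alpha_j\{\xi_j\}$, which equals $G^*$ by identifiability. ∎

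## 4. Consistency of the MLE for an arbitrary structural parameter

For a structure $\mathcal S$, define
$$
Z(y)=\sup_{S\in\mathcal S}\ \sup_{\xi,\eta\in S}\ \frac{\log^+g(y;\xi)}{W(\eta)}\in[0,\infty]. \tag{4}
$$
The numerator is what a component gains at the point $y$. The denominator is the loss per observation when another member of its class accounts for the rest of the sample. As a supremum of continuous functions, $Z$ is measurable.

Without the denominator, $Z$ would be the usual envelope of the log densities, which is infinite even for a structural shape. With it, integrability becomes the exact condition.

**Theorem 4.1.** *Let $m\ge2$, let $\mathcal S$ be any structure, and let $G^*\in\mathbb G_m(\mathcal S)$.*

*(a) If $\mathbb EZ(Y)<\infty$, every MLE is strongly consistent. If $t\,\mathbb P\{Z(Y)>t\}\to0$ as $t\to\infty$, every MLE is weakly consistent.*

*(b) Suppose that $m^*=m$. If the first condition in (a) fails, no MLE is strongly consistent. If the second fails, no MLE is weakly consistent.*

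*(c) The likelihood is unbounded for every sample that contains a point $y_i$ with $Z(y_i)=\infty$.*

*Proof.* Write $Z_n=\max_{i\le n}Z(y_i)$. The first two steps concern a single sample sequence.

*Step 1. On $\mathcal E$, if $Z_n/n\to0$ along a subsequence, then $d(\hat G_n,G^*)\to0$ along it.*

By (4), every $G\in\mathbb G_m(\mathcal S)$ satisfies $\Pi_n(G)\le Z_nw(G)$. For large $n$ in the subsequence, Lemma 3.1 gives
$$
\ell_n(G)\le n\{C_1-b_1w(G)/2\}\qquad\text{for all }G\in\mathbb G_m(\mathcal S).
$$
The likelihood is therefore bounded. Since $\ell_n(\hat G_n)\ge\ell_n(G^*)-1=n\Lambda+o(n)$, the same inequality shows that $w(\hat G_n)$ is bounded. Hence $\Pi_n(\hat G_n)=o(n)$, and Lemma 3.2 applies.

*Step 2. If $m^*=m$, there is a nonrandom $C_2$ such that, on $\mathcal E$, $\limsup Z_n/n<C_2$ along any subsequence on which $d(\hat G_n,G^*)\to0$.*

For any sample, put $a_n=n\log2+\sum_lA(y_l)$. Let $\xi,\eta$ lie in one class, with $g(y_i;\xi)>1$, and let $G=\frac12\{\xi\}+\frac12\{\eta\}$. Bound the mixture density below using $\xi$ at $y_i$ and $\eta$ at the other observations. Lemma 2.1(b) and $W\ge1$ give
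$$
\ell_n(G)\ge W(\eta)\Big\{\frac{\log^+g(y_i;\xi)}{W(\eta)}-a_n\Big\}.
$$
If $Z_n>a_n$, it follows that $\sup\ell_n\ge Z_n-a_n$. So in all cases
$$
Z_n\le a_n+(\sup\ell_n)^+ . \tag{5}
$$
This proves (c).

Now let $\hat G_n\to G^*$. Eventually $\hat G_n$ has a support point close to each of the $m$ support points of $G^*$, and so it has no others. Its shapes are then at most $R=1+\max_jr_j^*$, whence $\sup\ell_n\le\ell_n(\hat G_n)+1\le n\log R+1$. By (5), we may take $C_2=1+\mathbb EA(Y)+\log(2R)$.

*Step 3. Conclusion.* By the Borel–Cantelli lemmas, $Z_n/n\to0$ almost surely if $\mathbb EZ(Y)<\infty$, and $\limsup Z_n/n=\infty$ almost surely otherwise. Steps 1 and 2 give both assertions about strong consistency.

Suppose that $t\,\mathbb P\{Z(Y)>t\}\to0$. Then $Z_n/n\to0$ in probability, so every subsequence has a further subsequence along which $Z_n/n\to0$ almost surely. Step 1 gives weak consistency.

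Suppose instead that $t_l\,\mathbb P\{Z(Y)>t_l\}\ge c>0$ for some $t_l\to\infty$. Let $n_l=\lfloor t_l/C_2\rfloor$. Then
$$
\liminf_l\mathbb P(Z_{n_l}>C_2n_l)\ge1-e^{-c/C_2}>0 .
$$
A weakly consistent MLE would converge almost surely along a subsequence of $(n_l)$. By Step 2, these probabilities would tend to zero along that subsequence, a contradiction. ∎

If every class has at least $m$ points, each of its members is a support point of some $G^*$ of order $m$. In that case the MLE is strongly consistent throughout the model if and only if $\int Z(y)g(y;\xi)\,dy<\infty$ for every $\xi$ in every class.

## 5. Structural measures of dispersion

### 5.1. Power variance functions

Write $\kappa=1/\phi$ and $q=2-p$. The classes of model (1) are the curves
$$
r=\kappa e^{q\nu}.
$$
We allow the exponent to be estimated as well, within a given set $\mathcal P$.

**Theorem 5.1.** *Let $m\ge2$, and consider (1) with $\phi>0$ and $p$ ranging over a nonempty set $\mathcal P\subset\mathbb R$.*

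*(a) If $\mathcal P$ is a bounded subset of $(-\infty,2]$, every MLE is strongly consistent at every $G^*$ in the model.*

*(b) For every other $\mathcal P$, the likelihood is unbounded for every sample of every size.*

*(c) Let $\mathcal P=\{p\}$ with $p\le2$. For $n$ distinct observations, the likelihood is bounded if and only if*
$$
n>m\qquad\text{and}\qquad n\ge\tfrac12(m-1)(3-p).
$$

*Proof.* (a) Here $0\le q\le q_0$ for some $q_0$. Let $\xi=(r,\nu)$ and $\eta=(r',\nu')$ lie in one class, with $g(y;\xi)>1$. Then $|y-\nu|<1$, and $-\nu'\le\log\{2D(\nu')\}\le1+W(\eta)$ by (3). Hence
$$
\log g(y;\xi)\le\log r=\log r'+q(\nu-\nu')\le W(\eta)+q_0\{|y|+2+W(\eta)\}.
$$
Thus $Z(y)\le C(1+|y|)$, and Theorem 4.1(a) applies.

(b) By Theorem 4.1(c), it suffices to show that $Z\equiv\infty$. Fix $y$. Suppose first that $\mathcal P$ contains $p=2+a$ with $a>0$. The components
$$
\xi=(e^{L-ay},\,y),\qquad \eta=\Big(\frac1L,\ \frac{L+\log L}{a}\Big)
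$$
lie in the class with $\kappa=e^L$. As $L\to\infty$,
$$
\log g(y;\xi)=L/2+O(1),\qquad W(\eta)=\log L+O(1),
$$
so $Z(y)=\infty$. If instead $\mathcal P$ is unbounded below, take $\xi=(e^q,y)$ and $\eta=(1,y-1)$, and let $q\to\infty$.

(c) If $n\le m$, centre a component at each observation and let $\kappa\to\infty$. The likelihood diverges. Now let $n>m$, and put
$$
q_1=1+\frac{2(n-m+1)}{m-1}>1 .
$$
The second condition in (c) is equivalent to $q\le q_1$. Constants in the rest of this proof may depend on the sample.

Suppose that $q>q_1$. Use equal weights, and centre $m-1$ components at $y_1,\dots,y_{m-1}$. Give the last component the parameters $r=\mu=\kappa^{-1/(q-1)}$, which satisfy $r=\kappa\mu^q$. Its density $\exp(ry-e^y)/\Gamma(r)$ is of order $r$ at each observation. As $\kappa\to\infty$,
$$
\ell_n\ge\Big(\frac{m-1}2-\frac{n-m+1}{q-1}\Big)\log\kappa-C\to\infty .
$$

Suppose that $q\le q_1$. By Lemma 2.1(a), every component satisfies
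$$
\log g(y_i;\xi)\le\tfrac12\log^+\kappa+C, \tag{6}
$$
so we need only consider $\kappa\ge1$. Let $\delta$ be one third of the smallest gap between the $y_i$. Call $y_i$ *covered* if $|y_i-\nu_j|<\delta$ for some $j$. Each component covers at most one observation.

If $m$ observations are covered, all the $\nu_j$ lie in a bounded set, so all $r_j\ge c\kappa$. By Lemma 2.1(c), an uncovered observation contributes at most $C-c\kappa$. There is such an observation because $n>m$, and with (6) this bounds $\ell_n$.

Otherwise at least $n-m+1$ observations are uncovered. For any component, put $u=rD(\nu)$. Since $0\le q\le q_1$,
$$
\kappa=re^{-q\nu}\le r\{2D(\nu)\}^{q_1}=r^{1-q_1}(2u)^{q_1}.
$$
At an uncovered observation, Lemma 2.1(c) therefore gives
$$
\log g(y_i;\xi)\le\frac{q_1\log(2u)-\log\kappa}{q_1-1}-2bu\le C-\frac{\log\kappa}{q_1-1}.
$$
Using (6) for the other $m-1$ observations, we obtain
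$$
\ell_n\le\Big(\frac{m-1}2-\frac{n-m+1}{q_1-1}\Big)\log\kappa+C=C. \qquad ∎
$$

For example, a common variance ($p=0$) gives a consistent MLE. Its likelihood is bounded only when $n\ge3(m-1)/2$ as well as $n>m$, whereas $n>m$ alone suffices for a common shape or scale.

### 5.2. General variance functions

We next locate the boundary on a finer scale than powers. Let $V:(0,\infty)\to(0,\infty)$ be a known continuous function, and suppose that $\sigma_j^2=\phi V(\mu_j)$ with $\phi>0$ unknown. The classes are the curves $r=\kappa h(\nu)$, where $h(\nu)=e^{2\nu}/V(e^\nu)$. Define
$$
U(y)=\log^+\sup_\nu\min\{h(\nu),|y-\nu|^{-2}\}.
$$
This is finite, because
$$
\log^+h(y)\le U(y)\le\sup_{|t|\le1}\log^+h(y+t). \tag{7}
$$

**Theorem 5.2.** *Let $m\ge2$. Consider the condition that, for some constants $C,K>0$,*
$$
V(\mu)\le C\mu^2\,(1/\mu+\log\mu)^K\qquad\text{for all }\mu>0. \tag{8}
$$

*(a) If (8) fails, the likelihood is unbounded for every sample.*

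*(b) If (8) holds, then almost surely the likelihood is bounded for all large $n$. Moreover, parts (a) and (b) of Theorem 4.1 hold with $U$ in place of $Z$.*

*Proof.* Condition (8) says that $\log\{1/h(\nu)\}/\{1+\log D(\nu)\}$ is bounded above.

(a) Choose $\nu_l$ at which this ratio exceeds $l$, and let $\eta_l=(1/D(\nu_l),\nu_l)$. Then $W(\eta_l)=1+\log D(\nu_l)$, and the class of $\eta_l$ has $\log\kappa_l\ge(l-1)W(\eta_l)$. For fixed $y$, the component $(\kappa_lh(y),y)$ of this class has log density $\frac12\log\kappa_l+O(1)$ at $y$. Hence $Z\equiv\infty$.

(b) If $\eta=(r',\nu')$ lies in the class $\kappa$, then (3) and (8) give $\log\kappa=\log r'-\log h(\nu')\le CW(\eta)$. By Lemma 2.1(a), every $\xi$ in that class satisfies
$$
\log^+g(y;\xi)\le\tfrac12\{U(y)+\log^+\kappa\}\le\tfrac12U(y)+CW(\eta).
$$
Thus $Z\le U/2+C$. Also $\Pi_n(G)\le\frac12\max_iU(y_i)+Cw(G)$, so Lemma 3.1 bounds the likelihood for all large $n$.

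For the reverse inequality, take any $\nu$ with $v=\min\{h(\nu),|y-\nu|^{-2}\}>1$. There is a point $\tilde\nu$ between $y$ and $\nu$ such that
$$
h(\tilde\nu)\ge v,\qquad h(\tilde\nu)(y-\tilde\nu)^2\le1 .
$$
Indeed, if $\tilde\nu=\nu$ violates the second inequality, the intermediate value theorem gives a point at which it is an equality, and there $h(\tilde\nu)\ge|y-\nu|^{-2}$. Since $|y-\tilde\nu|<1$, the component $\xi=(h(\tilde\nu),\tilde\nu)$ has $g(y;\xi)\ge k_0e^{-1}\sqrt v$. Taking $\eta=(h(0),0)$ in (4), we obtain $Z\ge cU-C$.

The two bounds show that each condition in Theorem 4.1(a) holds for $Z$ if and only if it holds for $U$. ∎

So $V(\mu)=\mu^2\log^K(e+\mu)$ gives a strongly consistent MLE for every $K>0$. In contrast, $V(\mu)=\mu^2\exp\{\sqrt{\log(1+\mu)}\}$ always gives an unbounded likelihood.

A bounded likelihood does not ensure consistency. The following example is in the spirit of Ferguson (1982) and Neal (2008), who also tie the width of a component to its location.

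**Example 5.1.** For $\beta\ge0$, let
$$
V(\mu)=\mu^2\exp\Big\{-\frac1{\mu\log^\beta(e+1/\mu)}\Big\}.
$$
Condition (8) holds. By (7), $U(Y)$ lies between two constant multiples of $X^{-1}\log^{-\beta}(e+1/X)$. Let $\rho$ be the smallest true shape. Since $\mathbb P(X<x)\asymp x^\rho$ as $x\to0$, we have $\mathbb P\{U(Y)>t\}\asymp(t\log^\beta t)^{-\rho}$. When $m^*=m$, the MLE is therefore

- strongly consistent if $\rho>1$, or if $\rho=1$ and $\beta>1$;
- weakly but not strongly consistent if $\rho=1$ and $0<\beta\le1$;
- not weakly consistent in all other cases.

### 5.3. Measures of spread

A measure of spread in the units of the data takes the form $T=\theta s(r)$ on the Gamma family. For the usual measures, $s(r)$ is of order $\sqrt r$ for large $r$. Consistency is then decided by the behaviour of $s$ near zero.

**Theorem 5.3.** *Let $m\ge2$ and let $T=\theta s(r)$ be structural, where $s$ is positive and continuous and $s(r)\asymp\sqrt r$ on $[1,\infty)$. If $s(r)\ge cr^K$ on $(0,1]$ for some $c,K>0$, every MLE is strongly consistent at every $G^*$ in the model. Otherwise the likelihood is unbounded for every sample.*

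*Proof.* Under the lower bound on $s$, (3) gives $\log\{1/T(\eta)\}\le CW(\eta)$ for all $\eta$. If $g(y;\xi)>1$, then $r>1$ and $\nu<y+1$, so $T(\xi)=e^\nu s(r)/r\le Ce^y/\sqrt r$. When $T(\xi)=T(\eta)$, it follows that
$$
\log g(y;\xi)\le\log\sqrt r\le C+|y|+CW(\eta).
$$
Hence $Z(y)\le C+|y|$, which is integrable.

If the lower bound fails, there are $r_l\in(0,1]$ with $s(r_l)<(r_l/e)^l$. The component $\eta_l$ with shape $r_l$ and scale $1$ has $W(\eta_l)\le1+\log(1/r_l)$ and $T(\eta_l)=s(r_l)\to0$. Fix $y$. By continuity, for large $l$ there is an $R_l\ge1$ with $e^ys(R_l)/R_l=s(r_l)$. Then $\xi_l=(R_l,y)$ lies in the class of $\eta_l$, and
$$
\log g(y;\xi_l)=\log\{1/s(r_l)\}+O(1)\ge lW(\eta_l)-C .
$$
Hence $Z\equiv\infty$. ∎

The standard deviation has $s(r)=\sqrt r$, and the mean absolute deviation has $s(r)=2k(r)$. Both give consistent MLEs.

The interquartile range does not. At unit scale, $\mathbb P(X\le x)\ge e^{-x}x^r/\Gamma(r+1)$, so the upper quartile is below $(4/5)^{1/r}$ for small $r$. A common entropy fails too. Its exponential has
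$$
\log s(r)=r+\log\Gamma(r)+(1-r)\Gamma'(r)/\Gamma(r)\sim-1/r\qquad(r\to0).
$$
In these two cases, $s(r)\asymp\sqrt r$ on $[1,\infty)$ follows from the central limit theorem and Stirling's formula, respectively.

## 6. Consistency of the MLE for a restricted dispersion

We return to (1) with a fixed $p>2$. Let $\phi_n\to0$ be positive constants. A *restricted MLE* is defined as in Section 2.1, over the mixtures with $\phi\ge\phi_n$. Exponentially small bounds of this kind were studied for the scales of location-scale mixtures by Tanaka and Takemura (2006). Here the critical bound is smaller than $e^{-Cn}$ for every $C$.

**Theorem 6.1.** *Let $m\ge2$ and $p>2$, and let $G^*$ be any member of model (1). Define $t_n$ and $t^*$ by*
$$
\log\frac1{\phi_n}=\frac{2n}{m-1}(\log n+\log\log n+t_n),\qquad t^*=\Lambda+\log\frac{2e}{(m-1)(p-2)} .
$$

*(a) If $\limsup t_n<t^*$, every restricted MLE is strongly consistent.*

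*(b) If $\limsup t_n>t^*$, no restricted MLE is weakly consistent. Along a nonrandom subsequence, almost surely, $\hat\phi_n\to0$ and all the fitted components leave every compact subset of $\Omega$.*

*Proof.* We work on $\mathcal E$ with $n$ large. Put $a=p-2$ and $L=\log(1/\phi)$, so that every component has $\nu=(L-\log r)/a$. Lemmas 2.1(a) and 2.2(b) give
$$
\Pi_n(G)\le L^+/2+C\log n . \tag{9}
$$
In particular, the restricted likelihood is bounded. Let $\lambda_n(L)$ be the supremum of $\ell_n$ for a given $L$. We claim that, uniformly for $\sqrt n\le L\le n^{3/2}$,
$$
\lambda_n(L)=Q_n(L)+o(n),\qquad Q_n(L)=\frac{m-1}2L-n\log\frac{eL}a . \tag{10}
$$

For the lower bound, centre $m-1$ components at $y_1,\dots,y_{m-1}$, each with weight $1/n$. Each of these observations contributes at least $L/2-C\log n$. Give the remaining weight to the component with $r=a/L$. For this component, $k(r)/r\to1$ and $r\psi(y_i-\nu)\to1$ uniformly in $i$, because $\max_i|y_i|=o(L)$. Every other observation thus contributes at least $-\log(eL/a)-o(1)$. Summing gives $\lambda_n(L)\ge Q_n(L)-o(n)$.

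For the upper bound, write $\psi_i=\psi(y_i-\nu)$. We use $g(y_i;\xi)\le re^{-r\psi_i}$ and $\psi_i\ge\nu-y_i-1$, and distinguish three kinds of component.

1. If $r\le1$, then $\psi_i\ge\{1-o(1)\}L/a$. Hence $g(y_i;\xi)\le1/(e\psi_i)\le\{1+o(1)\}a/(eL)$.
2. If $1<r<e^{L/2}$, then $\psi_i\ge L/(3a)\ge1$. Hence $g(y_i;\xi)\le e^{-\psi_i}\le a/(eL)$.
3. If $r\ge e^{L/2}$ and $i\ne i(\nu)$, then $\psi_i\ge n^{-8}/12$ by Lemma 2.2(b). Hence $g(y_i;\xi)\le2/(r\psi_i^2)\le e^{-L/3}\le a/(eL)$.

Suppose that at most $m-1$ components are of the third kind. Then all but at most $m-1$ observations have mixture density at most $\{1+o(1)\}a/(eL)$. Applying (9) to the exceptions gives $\ell_n\le Q_n(L)+o(n)$. If all $m$ components are of the third kind, then
$$
\ell_n\le m(L/2+C\log n)-(n-m)L/3<Q_n(L).
$$
This proves (10).

For fixed $t$, let $L_n(t)=2n(\log n+\log\log n+t)/(m-1)$. Substitution gives
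$$
n^{-1}Q_n(L_n(t))\to\Lambda+t-t^*,\qquad n^{-1}Q_n(\sqrt n)\to-\infty . \tag{11}
$$

(a) Choose $t$ with $\limsup t_n<t<t^*$. The function $Q_n$ is convex, so (10) and (11) give
$$
\sup\{\lambda_n(L):\sqrt n\le L\le L_n(t)\}<\ell_n(G^*)-1 .
$$
Since $\phi_n\to0$, the true distribution $G^*$ eventually satisfies the restriction. A restricted MLE therefore has $\ell_n(\hat G_n)\ge\ell_n(G^*)-1$, and so $L<\sqrt n$. By (9), $\Pi_n(\hat G_n)=O(\sqrt n)$, and Lemma 3.2 gives $\hat G_n\to G^*$.

(b) Choose $t>t^*$ and a subsequence on which $t_n>t$. Along it, $L_n(t)$ is permitted by the restriction, so
$$
\liminf n^{-1}\ell_n(\hat G_n)\ge\Lambda+t-t^*>\Lambda .
$$
If $\hat G_n$ had $L\le\sqrt n$ for infinitely many of these $n$, then (9) and Lemma 3.2 would give $n^{-1}\ell_n(\hat G_n)\to\Lambda$ along them. Hence $\hat\phi_n<e^{-\sqrt n}$ eventually along the subsequence. Every fitted component then has $\log r+a\nu=L>\sqrt n$, so all of them leave every compact subset of $\Omega$. ∎

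## 7. Discussion and observations

A structural parameter does not have to force the components to collapse together. When one component collapses, another in the same class may become very flat instead, and (4) compares the gain from the first with the loss from the second. As $\phi\to0$ in model (1), the gain is of order $\log(1/\phi)$. For $p\le2$, the loss is at least of that order at each remaining observation, so a large enough sample prevents the collapse. For $p>2$, a component with a tiny shape and a huge mean reduces the loss per observation to $\log\log(1/\phi)$, and no sample size is enough.

This failure may be hard to detect numerically. The leading term of the critical value in Theorem 6.1 corresponds to $\phi=n^{-2n/(m-1)}$, which is $10^{-400}$ for $m=2$ and $n=100$.

Our necessary conditions in Theorem 4.1(b) assume that the true order equals the fitted order, and we do not claim them for $m^*<m$. The dichotomies in Theorems 5.1 and 5.3, and the threshold in Theorem 6.1, do not need this assumption. Theorem 6.1 leaves the boundary case $\limsup t_n=t^*$ undecided.

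## References

Chen, H., Chen, J., 2003. Tests for homogeneity in normal mixtures in the presence of a structural parameter. *Statistica Sinica* 13, 351–365.

Chen, J., 2017. Consistency of the MLE under mixture models. *Statistical Science* 32, 47–63.

Chen, J., Li, S., Tan, X., 2016. Consistency of the penalized MLE for two-parameter gamma mixture models. *Science China Mathematics* 59, 2301–2318.

Chen, J., Tan, X., Zhang, R., 2008. Inference for normal mixtures in mean and variance. *Statistica Sinica* 18, 443–465.

Ferguson, T.S., 1982. An inconsistent maximum likelihood estimate. *Journal of the American Statistical Association* 77, 831–834.

Hathaway, R.J., 1985. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *The Annals of Statistics* 13, 795–800.

He, M., Chen, J., 2022a. Consistency of the MLE under a two-parameter gamma mixture model with a structural shape parameter. *Metrika*, doi:10.1007/s00184-021-00856-9. arXiv:2011.04058.

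He, M., Chen, J., 2022b. Strong consistency of the MLE under two-parameter Gamma mixture models with a structural scale parameter. *Advances in Data Analysis and Classification* 16, 125–154.

Kiefer, J., Wolfowitz, J., 1956. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *The Annals of Mathematical Statistics* 27, 887–906.

Liu, G., Li, P., Liu, Y., Pu, X., 2019. On consistency of the MLE under finite mixtures of location-scale distributions with a structural parameter. *Journal of Statistical Planning and Inference* 199, 29–44.

Macdonald, P., Du, J. *mixdist: Finite Mixture Distribution Models*. R package.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability* 18, 1269–1283.

Neal, R.M., 2008. Inconsistent maximum likelihood estimation: an "ordinary" example. Blog post.

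Perlman, M.D., 1972. On the strong consistency of approximate maximum likelihood estimators. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* 1, 263–281.

Tanaka, K., Takemura, A., 2006. Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. *Bernoulli* 12, 1003–1017.

Teicher, H., 1963. Identifiability of finite mixtures. *The Annals of Mathematical Statistics* 34, 1265–1269.

Wald, A., 1949. Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics* 20, 595–601.
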